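# Optimistic Linear Programming pays for the Worst Case Hitting Time in Irreducible MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Optimistic Linear Programming (OLP) algorithm of Tewari and Bartlett learns an irreducible Markov decision process (MDP) with known rewards. Its asymptotic regret bound is linear in the number of states $|S|$ and involves only the hitting time of an optimal policy. We show that neither feature survives at finite horizons. First, for every $\alpha<1/2$ and large $|S|$, OLP and the algorithm of Burnetas and Katehakis have linear regret up to time $e^{\alpha|S|}$ on an MDP with a constant action gap. Second, consider any policy that ranks actions by one step of lookahead on a plug-in bias vector and forces each action at most $m$ times. For large $\tau$ and $T/m$, it has regret $\Omega(\min\{\sqrt{\tau T},T/\sqrt m\})$ on a three-state MDP with worst case hitting time at most $\tau$, although the optimal policy has bounded hitting time. Third, we find the worst case rate of OLP. On every irreducible MDP with bias span at most $H$, its regret is $\tilde O(H\sqrt{|A|\tau T})$ plus $e^{5|S|}$ times a polynomial in $|A|$, $\tau$ and $\log T$. The first term is attained on four states once $H$ and $\tau/H$ exceed a constant and $T$ is polynomially large.

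## 1 Introduction

An agent acting in an unknown Markov decision process (MDP) has to spend some of its time learning. The price is its *regret* $R_T$, the expected reward lost by time $T$ relative to an agent who knows the MDP. For irreducible MDPs with known rewards, the limiting behavior of the regret is well understood. Burnetas and Katehakis [2] found the best possible coefficient of $\log T$, and an index algorithm (BKA) that attains it when the supports of the transitions are known. Tewari and Bartlett [1] replaced the KL balls of BKA by $L_1$ balls. Their algorithm, OLP, needs no knowledge of supports and satisfies

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le C(P)\le\frac{2|S||A|T(P)^2}{\Phi^*(P)}.\tag{1}$$

Here $T(P)$ is the hitting time of an optimal policy and $\Phi^*(P)$ is a minimum action gap. The earlier bound of Auer and Ortner [3] grows like $|S|^5$ and involves the worst case hitting time $T_w(P)$ over all policies. So (1) has two attractions: it is linear in $|S|$ and it is free of $T_w(P)$.

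Can these be kept at a finite horizon? Bartlett and Tewari [4] later remarked that BKA and OLP can be shown to have regret $\tilde O(D_{\rm ow}\sqrt{|S||A|T})$, where $D_{\rm ow}\le T(P)$ is a one-way diameter. Cowan, Katehakis and Pirutinsky [5] ask how these algorithms compare with UCRL2 [6], particularly in their dependence on $|S|$. The analyses of related algorithms [7, 8] aim at the coefficient of $\log T$. We know of no finite-time lower bound specific to this family.

We show that both attractions are lost. The regret of OLP and BKA can be linear for a time exponential in $|S|$ (Theorem 4). This is caused by the way the estimates are smoothed, and a small change to OLP removes it.

The second obstruction cannot be removed by any choice of confidence sets. OLP is optimistic about the next transition only. If an action already leads to the state that looks best, optimism cannot raise its index, however poorly that state is known. We use this to show that every such *one-step* policy, unless it forces a great deal of exploration, can have regret of order $\sqrt{T_w(P)T}$ while $|S|$, $|A|$ and $T(P)$ are bounded (Theorem 7). Each of these two theorems shows that the remark in [4] is false as a bound uniform over MDPs.

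Finally, we determine the worst case regret of OLP up to a logarithmic factor. Over MDPs with a fixed number $|S|\ge4$ of states or fewer, bias span at most $H$ and $T_w(P)\le\tau$, it is

$$H\sqrt{|A|\tau T},\tag{2}$$

provided that $H$ and $\tau/H$ exceed a constant and $T$ exceeds a polynomial in $|A|\tau$ (Theorems 8 and 12).

These lower bounds concern the algorithms, not the MDPs. The lower bound valid for all policies is $\Omega(\sqrt{D|S||A|T})$, where $D\le T(P)$ is the diameter [6]. UCRL2 has regret $\tilde O(D|S|\sqrt{|A|T})$, and recent algorithms reach $\tilde O(\sqrt{H|S||A|T})$ for large $T$ [9, 10], with no dependence on $T_w(P)$. Our results are consistent with (1), whose limit is not uniform in $P$. They do not cover variants that also explore unknown rewards, such as those in [7, 8].

That local exploration bonuses can be misled is an old observation [11]. Keeping a random walk on the wrong side of its mean is a known way to defeat greedy bandit algorithms [12]. Zhang and Combes [13] found an exponential delay caused by a uniform prior in combinatorial Thompson sampling. Lower bounds for classes of optimistic or local algorithms in episodic problems appear in [14, 15].

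## 2 Preliminaries

We use the notation of [1]. There are $|S|\ge2$ states, and state $i$ has an action set $A(i)$ of size at most $|A|$. The rewards $r(i,a)\in[0,1]$ are known and the transition vectors $p_i(a)$ are not. The initial state is arbitrary. The counts $N_t(i)$, $N_t(i,a)$ and $N_t(i,a,j)$ refer to the history $s_0,a_0,\dots,s_t$. We draw an i.i.d. sequence of next states for each pair $(i,a)$ in advance, and let the $k$th play of the pair use the $k$th term.

**Assumption 1.** *Every deterministic stationary policy has an irreducible transition matrix.*

Write $u$ for the uniform distribution on $S$ and $\mathrm{sp}(v)=\max v-\min v$. For probability vectors we often use $|\langle p-p',v\rangle|\le\frac12\|p-p'\|_1\mathrm{sp}(v)$. The symbols $O$ and $\Omega$ hide only universal constants, and $c_0$ is a sufficiently large universal constant.

### 2.1 Optimality equations

Given nonempty sets $D(i)\subseteq A(i)$, the optimality equations are

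$$\lambda+h(i)=\max_{a\in D(i)}\,[r(i,a)+\langle p_i(a),h\rangle],\qquad i\in S.\tag{3}$$

Under Assumption 1 their solution is unique up to adding a constant to $h$ [17]. Let $(\lambda^*,h^*)$ be the solution with $D(i)=A(i)$. Put $H(P)=\mathrm{sp}(h^*)$ and

$$\phi^*(i,a)=\lambda^*+h^*(i)-r(i,a)-\langle p_i(a),h^*\rangle .$$

The regret $R_T$ is the largest possible expected reward in $T$ steps minus that of the policy. Telescoping $h^*$ along a trajectory gives

$$\sum_{i,a}\phi^*(i,a)\,\mathbb EN_T(i,a)-H(P)\le R_T\le\mathbb E\sum_{t<T}(\lambda^*-r(s_t,a_t))+H(P).\tag{4}$$

About the constant in (1) we need only the following consequence of its definition and Hölder's inequality:

$$C(P)\le\sum_{(i,a):\,\phi^*(i,a)>0}2H(P)^2/\phi^*(i,a).\tag{5}$$

### 2.2 Hitting times

The *hitting time* of a policy is the largest expected time it takes to go from one state to another. Its minimum over optimal deterministic policies is $T(P)$, and its maximum over all deterministic policies is $T_w(P)$. Kac's formula gives $|S|\le T_w(P)+1$.

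The first proposition is a standard perturbation bound. See [16] for a recent form.

**Proposition 2.** *(a) If a stochastic matrix $Q$ has hitting time at most $M$ and $Qw-w\le z$ in every coordinate, then $z\ge0$ and $\mathrm{sp}(w)\le zM$.*

*(b) Let $(\lambda,h)$ solve (3), and let some policy attaining the maxima have hitting time at most $M$. For any $(\lambda',h')$, define the residual*
$$\rho(i)=\max_{a\in D(i)}[r(i,a)+\langle p_i(a),h'\rangle]-h'(i)-\lambda'.$$
*Then $|\lambda'-\lambda|\le\|\rho\|_\infty$ and $\mathrm{sp}(h'-h)\le2M\|\rho\|_\infty$.*

Taking $(\lambda',h')=(1/2,0)$ shows that $\mathrm{sp}(h)\le M$. In particular $H(P)\le T(P)$.

OLP uses the smoothed estimates¹

$$\hat p^t_{i,j}(a)=\frac{1+N_t(i,a,j)}{|S|+N_t(i,a)}.\tag{6}$$

For $\tau\ge T_w(P)$ and a horizon $T$, put

$$L=10\log(2|A|\tau T),\qquad M=\tau^2(L+6),\qquad \ell=\lceil3\tau\rceil\lceil L\rceil+1 .$$

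**Proposition 3.** *Under any policy, the following event $G$ has probability at least $1-(2|A|\tau T)^{-7}$. For all $t\le T$, every deterministic policy has hitting time at most $M$ in the estimated MDP $\hat P^t$. Moreover, any $\ell$ consecutive times in $[0,T)$ include a visit to every state.*

All propositions are proved in Section 4.

## 3 The optimistic LP algorithm and its finite-time regret

Algorithm 1 has a parameter $\kappa\ge0$, and OLP is the case $\kappa=0$. Ties are broken arbitrarily.

---
**Algorithm 1** OLP($\kappa$), at time $t$

1. Compute $\hat P^t$ by (6). Let $D_t(i)=\{a:N_t(i,a)\ge\log^2N_t(i)\}$. If $i$ is unvisited or this set is empty, let $D_t(i)=A(i)$.
2. Solve (3) for $\hat P^t$ and $D_t$, obtaining $(\hat\lambda_t,\hat h_t)$.
3. The *ball* of $(i,a)$ is the set of probability vectors within $L_1$ distance $\delta_t(i,a)=\sqrt{2(\log t+\kappa)/N_t(i,a)}$ of $\hat p^t_i(a)$. It is the whole simplex if $N_t(i,a)=0$. The *index* $U_t(a)$ is the maximum of $r(s_t,a)+\langle\nu,\hat h_t\rangle$ over $\nu$ in the ball of $(s_t,a)$.
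4. If every action attaining the maximum in (3) at $s_t$ has $N_t(s_t,a)<\log^2(N_t(s_t)+1)$, play one of them (a *forced* step). Otherwise play an action of largest index.
---

Let $m_T=\lceil\log^2(T+1)\rceil$. Before time $T$, a forced step plays an action with count below $m_T$. The set $D_t(i)$ contains every action with count at least $m_T$, and it always contains a most played action. When all transition probabilities are positive, BKA is OLP with the smaller balls $\{\nu:\mathrm{KL}(\hat p,\nu)\le(\log t)/N\}$.

### 3.1 An exponential delay

**Theorem 4.** *For each $\alpha\in(0,1/2)$ there is an $\omega>0$ with the following property. For all large $|S|$ there is a two-action MDP with transition probabilities at least $\omega/|S|$, nonzero gaps at least $\omega/2$, and $C(P)\le|S|/\omega$, on which OLP and BKA have*
$$R_T\ge\omega T/8\qquad\text{whenever}\quad2|S|^2\le T\le e^{\alpha|S|}.$$

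*Proof.* Write $d=|S|$. Choose $\omega\le1/30$ such that $b:=1-3\omega$ exceeds $1/2+\sqrt{\alpha/2}$. Let $g$ be the indicator vector of state 1. In each state $i$ there are two actions:

- *safe* has reward $(g(i)+b)/2$ and transition vector $u$;
- *bold* has reward $g(i)/2$ and transition vector $(1-\omega)g+\omega u$.

For $d\ge1/\omega$, bold is optimal, $h^*=g/2$, and safe has gap $((1-\omega)(1-1/d)-b)/2\ge\omega/2$. The bound on $C(P)$ follows from (5). By the next proposition and (4), $R_T\ge\frac34\cdot\frac\omega2(T-d^2)-\frac12$, which is at least $\omega T/8$ for large $d$. $\square$

**Proposition 5.** *With probability tending to one as $d\to\infty$, OLP plays bold at most $d$ times in each state before time $e^{\alpha d}$. The same holds for BKA.*

### 3.2 Lower bounds in terms of the worst case hitting time

**Definition 6.** *A policy is* one-step with budget $m$ *if at each time $t<T$ it does the following.*

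- *It forms transition estimates, each within $L_1$ distance $2|S|/N_t(i,a)$ of the observed frequencies, and sets $D_t(i)$, each containing a most played action.*
- *It computes a solution $(\hat\lambda_t,\hat h_t)$ of (3) for these.*
- *It plays either an action with $N_t(s_t,a_t)<m$, or an action with*
$$r(s_t,a_t)\ge\max_ar(s_t,a)-\mathrm{sp}(\hat h_t).\tag{7}$$

Any maximizer of $r(s_t,a)+\langle\nu_a,\hat h_t\rangle$ satisfies (7), however the probability vectors $\nu_a$ are chosen. So BKA and OLP are one-step with budget $m_T$, and they remain so with confidence sets of any shape and size. The class also contains the posterior sampling and minimum divergence algorithms of [5].

**Theorem 7.** *Let $\tau\ge c_0$, $m\ge1$ and $T\ge c_0m$. There is an irreducible MDP with three states, at most two actions per state, $T(P)\le c_0$ and $T_w(P)\le\tau$, on which every one-step policy with budget $m$ has*
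$$R_T=\Omega\big(\min\{\sqrt{\tau T},\,T/\sqrt m\}\big).$$
*If $T\ge\tau m$, then also $R_T=\Omega(\tau\,C(P))$.*

With $\tau=T$, the theorem gives OLP and BKA regret $\Omega(T/\log T)$ on an MDP where UCRL2 has regret $O(\sqrt{T\log T})$. For OLP we can also capture the dependence on the span and on the number of actions.

**Theorem 8.** *Let $|A|\ge2$, $H\ge c_0$, $\tau\ge c_0H$ and $T\ge(|A|\tau)^{c_0}$. There is an irreducible MDP with four states, at most $|A|$ actions per state, $H(P)\le H$, $T(P)=O(H)$ and $T_w(P)\le\tau$, on which OLP($\kappa$) has*
$$R_T=\Omega\big(H\sqrt{|A|\tau T}\big)\qquad\text{for every }\kappa\in[0,20].$$

Both theorems use one construction. Let $\epsilon,\Delta,\gamma\in(0,1/100]$, $H\ge1$ and $q=1/(4H)$. The MDP $P_4$ is given by the following table.

| State | Action | Next state | Reward |
|---|---|---|---|
| 0 | single | 2 w.p. $\epsilon$; 3 w.p. $q$; otherwise 1 | $\frac12-\frac{1-\epsilon-q}{16}-\frac\epsilon4+qH$ |
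| 1 | *wait* | 0 | $9/16$ |
| 1 | *go* | 2 | $5/16$ |
| 2 | *probe* | 2 w.p. $\frac12+\Delta$; otherwise 0 | $5/8$ |
| 2 | each *decoy* | 3 w.p. $q$; otherwise 0 | $1-\gamma$ |
| 3 | single | 0 w.p. $q$; otherwise 3 | $1/4$ |

There are $|A|-1$ decoys. The MDP $P_3$ is obtained by deleting state 3 and the decoys and putting $q=0$, $H=1$.

Let $p^\circ$ denote the transitions with $\Delta=0$, and let $h=(0,\frac1{16},\frac14,-H)$. The rewards are chosen so that

$$r(i,a)+\langle p_i^\circ(a),h\rangle=\tfrac12+h(i)-\gamma\mathbf 1[a\text{ is a decoy}].\tag{8}$$

Thus go and wait are tied when $\Delta=0$, and only the probe reveals that go is better. An agent who waits reaches state 2 only at rate about $\epsilon$. The decoys have wide confidence intervals, so OLP spends most of these rare visits on them.

**Proposition 9.** *Both MDPs satisfy Assumption 1, and*
$$\phi^*(1,\mathrm{wait})\ge\Delta/6,\quad H(P)\le2H,\quad T(P)=O(H),\quad T_w(P)=O(H+1/\epsilon).$$
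*Now let $\Delta=n^{-1/2}$.*

*(a) Under any policy, $N_t(j)\ge t/20$ for all $t\ge n$ and all $j\ne2$, except with probability $O(H^2e^{-\Omega(n/H^2)})$.*

*(b) Let $\theta_k$ be the fraction of the first $k$ probes that stay in state 2. For each integer $K\ge2$ there is a $p_K>0$ such that, for all large $n$, with probability at least $p_K$,*
$$\tfrac12-2\Delta\le\theta_k\le\tfrac12-\Delta\qquad\text{for all }n\le k\le Kn.$$

In the next two propositions $\Delta=n^{-1/2}$ and $\epsilon=c/\tau$. Here $c\ge1$ is a universal constant large enough that $T_w(P)\le\tau$.

**Proposition 10.** *Under the hypotheses of Theorem 7, let $n=\max\{\lceil\epsilon T\rceil,m,n_0\}$ for a large universal constant $n_0$. In $P_3$, with probability $\Omega(1)$, a one-step policy with budget $m$ has $N_T(1)\ge T/20$ and $N_T(1,\mathrm{go})\le2n$.*

**Proposition 11.** *Under the hypotheses of Theorem 8, let $n=\lceil\epsilon T/(|A|H^2)\rceil$. There is a $\gamma$ such that in $P_4$, with probability $\Omega(1)$, OLP($\kappa$) has $N_T(1)\ge T/20$ and $N_T(1,\mathrm{go})=O(\epsilon T)$.*

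*Proof of Theorems 7 and 8.* For large $c_0$, on either event go is played at most $T/50$ times, so wait is played at least $T/40$ times. By (4) and Proposition 9,
$$R_T\ge\Omega(T/\sqrt n)-2H,$$
and the last term is negligible. Substituting the value of $n$ gives the two rates. In Theorem 8 we run the construction with $H/2$ in place of $H$.

In $P_3$ the only suboptimal action is wait, so (5) gives $C(P)=O(\sqrt n)$. If $T\ge\tau m$, then $T/n=\Omega(\tau)$, and hence $R_T=\Omega(\tau\,C(P))$. $\square$

### 3.3 A matching upper bound

**Theorem 12.** *Let $P$ satisfy Assumption 1, let $\tau\ge T_w(P)$ and $\kappa\ge0$, and put $L=10\log(2|A|\tau T)$. For every $T\ge2$, OLP($\kappa$) has*
$$R_T=O\Big(H(P)\sqrt{|A|\tau T\,L(L+\kappa)}+(1+e^{5|S|-\kappa})\,|A|^2\tau^9(L+\kappa)^9\Big).$$

Together with Theorem 8, this gives the rate (2). For $\kappa=0$, Theorem 4 shows that an exponential term is necessary, although we do not determine its exact exponent. The choice $\kappa=5|S|$ makes the whole bound polynomial. By Theorem 8, it does not remove $\tau$.

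*Proof.* Assume $T>\ell$, since otherwise the bound is trivial. Normalize $\hat h_t(s_0)=0$, and write $r_t$, $p_t$, $\delta_t$ for the reward, true transition vector and radius of the pair $(s_t,a_t)$. Define

$$\begin{aligned}\rho_t(i)&=\max_{a\in A(i)}[r(i,a)+\langle p_i(a),\hat h_t\rangle]-\hat h_t(i)-\hat\lambda_t,\\ e_t&=\hat\lambda_t+\hat h_t(s_t)-r_t-\langle p_t,\hat h_t\rangle,\\ v_t&=|\hat\lambda_{t+1}-\hat\lambda_t|+\mathrm{sp}(\hat h_{t+1}-\hat h_t).\end{aligned}$$

Call $t$ *regular* if $t\ge3$, $N_t(s_t,a_t)\ge m_T$, and every true transition vector lies in its ball. Let $I$ be the number of irregular $t<T$. Put $y_t=\min\{\delta_t,2\}$ if $t$ is regular and $y_t=2$ otherwise.

Work on the event $G$ of Proposition 3, where $\mathrm{sp}(\hat h_t)\le M$. At a regular time, $a_t$ belongs to $D_t(s_t)$ and has the largest index. Therefore the three numbers
$$\hat\lambda_t+\hat h_t(s_t),\qquad r_t+\langle p_t,\hat h_t\rangle,\qquad\max_a[r(s_t,a)+\langle p_{s_t}(a),\hat h_t\rangle]$$
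all lie in the range of $r_t+\langle\nu,\hat h_t\rangle$ over the ball of $(s_t,a_t)$. This range has length at most $y_t\,\mathrm{sp}(\hat h_t)$. At an irregular time, $|\rho_t(s_t)|$ and $|e_t|$ are at most $1+M\le2M$. So both are always at most $My_t$, and both are at most

$$g_t:=H(P)\,\delta_t\mathbf 1[t\text{ regular}]+y_t\,\mathrm{sp}(\hat h_t-h^*)+2M\,\mathbf 1[t\text{ irregular}].$$

For $t<T-\ell$, let $t(i)<t+\ell$ be the first time at or after $t$ at which the state is $i$. Since $|\rho_{t+1}(i)-\rho_t(i)|\le v_t$,

$$|\rho_t(i)|\le|\rho_{t(i)}(i)|+\sum_{k=t}^{t+\ell-1}v_k.\tag{9}$$

Put $V=\sum_{t<T}v_t$ and $Z=\sum_{t<T}y_t\,\mathrm{sp}(\hat h_t-h^*)$. With the martingale differences $X_t=\langle p_t,\hat h_t\rangle-\hat h_t(s_{t+1})$, we have

$$\lambda^*-r_t-X_t=(\lambda^*-\hat\lambda_t)+e_t+(\hat h_t(s_{t+1})-\hat h_t(s_t)).\tag{10}$$

Sum this over $t<T-\ell$. The last term telescopes to at most $2M+V$. The middle term contributes at most
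$$2H(P)\sqrt{2(L+\kappa)|S||A|T}+Z+2MI.$$

For the first term, let $\nu^*$ be the stationary distribution of an optimal policy. Then $\lambda^*-\hat\lambda_t\le\langle\nu^*,\rho_t\rangle$, so it suffices to bound $\sum_t|\rho_t(i)|$ for a fixed $i$. Each visit to $i$ equals $t(i)$ for at most $\ell$ values of $t$. By (9),
$$\sum_t|\rho_t(i)|\le H(P)\sum_t\delta_{t(i)}\mathbf 1[t(i)\text{ regular}]+\ell(Z+2MI+V).$$
Split the sum on the right according to whether the action played at $t(i)$ has count at most $k_0=T/(\ell|A|)$. This bounds the sum by
$$\sqrt{2(L+\kappa)}\,\big(2\ell|A|\sqrt{k_0}+T/\sqrt{k_0}\big)=3\sqrt{2(L+\kappa)\ell|A|T}.$$

Off $G$, all entries of $\hat P^t$ are still at least $1/(T+|S|)$. So (10) is at most $1+T+|S|$, and the complement of $G$ contributes $O(1)$ in expectation. The last $\ell$ steps cost at most $\ell$. The theorem now follows from (4), $|S|\le2\tau$, and the next two propositions. $\square$

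**Proposition 13.** $\mathbb EI=O\big(|S||A|(L+\kappa)^{5/2}(1+e^{5|S|-\kappa})\big)$.

**Proposition 14.** *On $G$, we have $V=O(|A|\tau^5L^4)$ and $Z=O\big((1+I)|A|\tau^7(L+\kappa)^5\big)$.*

## 4 Proofs of auxiliary propositions

*Proof of Proposition 2.* (a) At a minimizer of $w$ we have $Qw-w\ge0$, so $z\ge0$. Start the chain there, and stop the supermartingale $w(s_t)-zt$ when the chain reaches a maximizer of $w$.

(b) Evaluating (3) at a maximizer and at a minimizer of $h-h'$ gives $\min\rho\le\lambda-\lambda'\le\max\rho$. If $Q$ is the matrix of the given policy, then $Q(h'-h)-(h'-h)\le\rho+\lambda'-\lambda\le2\|\rho\|_\infty$. Apply (a). $\square$

*Proof of Proposition 3.* Fix $j$, and let $W(i)\in[0,\tau]$ be the largest expected time to reach $j$ from $i$, with $W(j)=0$. By dynamic programming, $\langle p_i(a),W\rangle\le W(i)-1$ for all $i\ne j$ and all $a$. So even an adaptive policy reaches $j$ in expected time at most $\tau$. By Markov's inequality, it misses $j$ for $\ell$ consecutive times with probability at most $e^{-L}$.

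By Hoeffding's inequality, except with probability $e^{-L}$, the sum of $W$ over the first $k$ samples of a given pair exceeds its mean by at most $\tau\sqrt{kL/2}\le k/2+\tau^2L/4$. In that case, with $B=\tau^2L/4+|S|\tau$, the estimate after $k$ samples satisfies
$$\langle\hat p_i(a)-p_i(a),W\rangle\le\tfrac12+\frac B{k+|S|}.$$
It also puts mass at least $1/(k+|S|)$ on $j$. Hence $W'=W+B\,\mathbf 1[\,\cdot\ne j]$ satisfies $\langle\hat p_i(a),W'\rangle\le W'(i)-\frac12$ for $i\ne j$. The estimated hitting time is therefore at most $2(\tau+B)\le M$. A union bound over $(|S|^2|A|+|S|)T$ events finishes the proof. $\square$

*Proof of Proposition 5.* Let $\chi_k$ be the total variation distance between $u$ and the estimate of safe after $k$ samples at a given state. By Cauchy–Schwarz, $\mathbb E\chi_k\le\sqrt{kd}/(2(k+d))\le1/4$. One sample changes $\chi_k$ by at most $1/(k+d)$. By McDiarmid's inequality, $\chi_k$ exceeds its mean by $d^{-1/4}$ with probability at most $\exp(-2(k+2d)/\sqrt d)$.

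So with probability $1-o(1)$, at all states, $\chi_k\le0.26$ for all $k$, and $\chi_k\le\chi=o(1)$ for all $k\ge d^2$. Also with probability $1-o(1)$, every state is visited $2d^2$ times by time $d^4$, because each step reaches it with probability at least $\omega/d$. Assume both events.

Put $f=2\hat h_t$, $\sigma=\mathrm{sp}(f)$ and $y(i,a)=b\,\mathbf 1[a=\text{safe}]+\langle\hat p^t_i(a)-u,f\rangle$. By (3),
$$f(i)=\text{constant}+g(i)+\max_{a\in D_t(i)}y(i,a).\tag{11}$$
Up to a term common to both actions, twice the index of $a$ lies between $y(i,a)$ and $y(i,a)+\sigma\delta_t(i,a)/2$. By Pinsker's inequality this is also true for BKA. After $k$ plays of bold, $|y(i,\text{bold})|\le\sigma k/(k+d)$.

*Times $t\le d^4$.* Suppose that bold has count at most $k_1=\lceil\sqrt d\rceil$ in every state. Then (11) gives $\sigma\le1+\max\{0.52\sigma,\,b+0.27\sigma\}$, so $\sigma\le2.74$. Hence $y(i,\text{safe})\ge0.9-0.26\sigma>0.18$. At a state where bold has count $k_1$, we have $y(i,\text{bold})+\sigma\delta_t/2=o(1)$, and the count is too large for a forced step. By induction, no count of bold exceeds $k_1$.

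*Times $d^4\le t\le e^{\alpha d}$.* Suppose that bold has count at most $d$ in every state. Then safe has count at least $d^2$ and belongs to every $D_t(i)$. Now (11) gives
$$\sigma\le1+\max\{2\chi\sigma,\ \sigma/2-b+\chi\sigma\},$$
so $\sigma\le1+o(1)$. Hence $y(i,\text{safe})\ge b-o(1)$, while $y(i,\text{bold})\le\frac12+o(1)$. Thus bold is never forced. At a state where its count is $d$,
$$y(i,\text{bold})+\sigma\delta_t/2\le\tfrac12+\sqrt{\alpha/2}+o(1)<y(i,\text{safe}),$$
so it is not played. Induction completes the proof. $\square$

*Proof of Proposition 9.* Under any policy, state 0 is reached from anywhere in expected time $O(H)$. An excursion from 0 spends, in expectation, at most $1,1,3,2$ steps in states $0,1,2,3$. It visits states $1,2,3$ with probabilities at least $\frac12,\epsilon,q$. If go is used, it visits state 2 with probability at least $\frac12$. This gives irreducibility, and Wald's identity gives the hitting time bounds once we know that go is optimal.

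Write the gain and bias of the policy (go, probe) as $\frac12+x$ and $h+w$, with $w_0=0$. By (8),
$$x=(1-\epsilon-q)w_1+\epsilon w_2+qw_3,\qquad x+w_1=w_2,\qquad x+(\tfrac12-\Delta)w_2=\Delta/4,$$
and in $P_4$ also $x+qw_3=0$. These give $w_2=(2-\epsilon)x$ in $P_3$, and $(1-q)w_2=(3-\epsilon-q)x$ in $P_4$. In both cases $0<x\le w_2$, so $x\le\Delta/4$ and $\Delta/6\le w_2\le\Delta$. The gap of wait is $w_2$ and the gap of a decoy is $\gamma+2x+w_2$. So this policy is optimal, and $\mathrm{sp}(h+w)\le2H$.

(a) Every deterministic policy gives each $j\ne2$ stationary probability at least $1/14$. Solve (3) for the reward $\mathbf 1[i\ne j]$. The resulting bias $f$ has span $O(H)$, because state 0 is reached in time $O(H)$. It satisfies $\mathbf 1[i=j]\ge\frac1{14}+\langle p_i(a),f\rangle-f(i)$ for all pairs. Sum along the trajectory, apply Azuma's inequality, and take a union bound over $t\ge n$.

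(b) By Donsker's theorem for triangular arrays, the probability tends to that of $-3s<B_s/2<-2s$ for all $s\in[1,K]$, where $B$ is a Brownian motion. This probability is positive. $\square$

The next two proofs share some notation. We normalize $\hat h_t(0)=0$, and put $x=\hat\lambda_t-\frac12$, $w=\hat h_t-h$ and $k_t=N_t(2,\text{probe})$. We also use Doob's inequality for reversed martingales: the averages $\bar Y_k$ of i.i.d. variables satisfy

$$\mathbb P\Big(\sup_{k\ge k_0}|\bar Y_k-\mathbb EY|>z\Big)\le\frac{\mathrm{Var}\,Y}{k_0z^2}.\tag{12}$$

*Proof of Proposition 10.* Assume the events of Proposition 9 with $K=12$. Assume also two events concerning the samples at state 0:

- for every $k\ge n/21$, the frequency of transitions to 2 among the first $k$ samples is within $\Delta/1000$ of $\epsilon$;
- at most $2n$ of the first $T$ samples are transitions to 2.

These two fail with probability $O(\epsilon+1/n)$, by (12) and Chebyshev's inequality. So all the events hold with probability at least $p_{12}/2$.

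Suppose that $n\le k_t\le12n$, and write $\theta=\theta_{k_t}$. In the estimated MDP, state 1 is reached from the other two states in expected time at most 4. Hence $\mathrm{sp}(\hat h_t)\le8$. A most played action at state 1 has count at least $n/50$. With $e=\Delta/50$, equations (3) and (8) give

$$|x-(1-\epsilon)w_1-\epsilon w_2|\le e,\qquad x+w_1\ge\min\{0,w_2\}-e,\qquad\big|x+(1-\theta)w_2-\tfrac14(\theta-\tfrac12)\big|\le e .$$

If $w_2\ge0$, the first two relations give $x\ge-e$. The third then gives $-e\le-\Delta/4+e$, which is false. So $w_2<0$.

All rewards are at most $5/8$, so $x\le1/8$. The third relation now gives $x\ge-\Delta$ and $w_2\ge-0.26$, and the first gives $-0.01\le w_1\le0.14$. Thus $\hat h_t(1)\in[0.05,0.21]$ and $\hat h_t(2)\in[-0.01,\frac14)$. Consequently $\mathrm{sp}(\hat h_t)<\frac14$, and go violates (7).

Each play of go is followed by a probe, so go is played at most $n$ times while $k_t<n$. It is played at most $m\le n$ times while $n\le k_t\le12n$. Up to then, state 2 is entered at most $4n+1$ times, counting a possible start there. But the first $12n$ probes leave state 2 at least $6n$ times. So $k_t$ does not reach $12n$ by time $T$, and go is played at most $2n$ times. $\square$

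*Proof of Proposition 11.* We will choose universal constants in the order $c_1,c_2,K,\zeta,c_0$, with $\zeta\le0.4$. Here $o(1)$ refers to $c_0\to\infty$. The hypotheses give $T\le n^2$, and $|A|$, $H$ and $M$ are all $n^{o(1)}$. Put
$$\beta=\sqrt{(\log n)/n},\qquad\gamma=\beta/\sqrt K,$$
so that $\Delta\le\gamma$. Define $\xi(i,a)=\langle\hat p^t_i(a)-p_i^\circ(a),h\rangle-\gamma\mathbf 1[a\text{ is a decoy}]$. By (8), the estimated optimality equations are

$$x+w_i=\max_{a\in D_t(i)}[\xi(i,a)+\langle\hat p^t_i(a),w\rangle].\tag{13}$$

Assume $G$, the events of Proposition 9, and the following.

- (E1) For every pair and every $1\le k\le T$, the estimate after $k$ samples is within $L_1$ distance $\zeta\sqrt{(\log n)/k}$ of the truth.
- (E2) For $i\in\{0,3\}$, we have $|\xi(i)|\le\Delta/100$ whenever state $i$ has at least $H^2n/(40c_2)$ samples.
- (E3) At most $2|A|H^2n$ of the first $T$ samples at state 0 are transitions to 2.

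For (E1), smoothing moves an estimate by at most $8/(k+4)\le2/\sqrt k$. Hoeffding's maximal inequality on dyadic blocks of $k$ then bounds the failure probability by $O(|A|n^{-\zeta^2/64}\log T)=o(1)$. For (E2), the variance of $h$ at the next state is at most $H$, so (12) gives failure probability $O(c_2/H)=o(1)$. Chebyshev's inequality handles (E3). All the events therefore hold with probability at least $p_K/2$.

At state 1 the transitions are deterministic, and smoothing mixes in $u$, for which $\langle u,h\rangle<0$. Hence $\xi(1,a)\le0$ for both actions. For $t\ge n$, a most played action there has count at least $n/50$, so its $\xi$ is at least $-O(H/n)=-o(\Delta)$.

*Step 1: comparing indices at state 2.* Define the widths
$$b(\text{probe})=\sqrt{(\log n)/k_t},\qquad b(a)=H\sqrt{(\log n)/N_t(2,a)}\quad\text{for a decoy }a.$$
Suppose that an action $a$ with count at least $n$ is played at state 2 at a time $t<T$. We claim that every other action $a'$ satisfies

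$$\min\{1,b(a')\}\le c_1\eta,\qquad\text{where }\eta=b(a)+\gamma+\zeta H\sqrt{(\log n)/t},\tag{14}$$

and $c_1\ge1$ does not depend on $K$ or $\zeta$.

The action $a$ belongs to $D_t(2)$ and has the largest index. Let $\nu$ be the vector attaining that index. By (E1), $|\xi(0)|$, $|\xi(3)|$ and $|\xi(2,a)|$ are $O(\eta)$, and $\langle\nu-\hat p^t_2(a),h\rangle\le O(\eta)$. When $a$ is the probe, this uses the fact that its estimate puts mass at most $1/n$ on state 3. It follows that
$$\langle\hat p_2^t(a),w\rangle-O(\eta)\le x+w_2\le U_t(a)-\tfrac34\le\langle\nu,w\rangle+O(\eta).\tag{15}$$

Evaluate (13), or (15) at state 2, at a state maximizing $w$. This gives $x\le O(\eta)$. Next let $Q$ be the estimated matrix of the policy that uses $a$ at state 2 and a most played action at state 1. Then $Qw-w\le x+O(\eta)$. Proposition 2(a) gives $|x|=O(\eta)$ and $\mathrm{sp}(w)=O(M\eta)\le n^{-0.4}$.

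So in an inner product with $w$, a vector within $L_1$ distance $O(\beta)$ of a row of $p^\circ$ can be replaced by that row at a cost of $o(\Delta)$. At state 3, (13) becomes $|x+qw_3|=O(\eta)$. By (15), $x+w_2$ and $U_t(a)-\frac34$ are both within $O(\eta)$ of $\langle p_2^\circ(a),w\rangle$, which is $w_2/2$ or $qw_3$. Hence
$$q|w_3|=O(\eta),\qquad|w_2|=O(\eta),\qquad U_t(a)\le\tfrac34+O(\eta).$$

By (E1), the ball of $a'$ contains every probability vector within distance $\sqrt{(\log n)/N_t(2,a')}$ of its true row. Starting from the true row, move mass as follows:

- if $a'$ is the probe, move $\min\{b(a')/2,1/3\}$ from state 0 to state 2;
- if $a'$ is a decoy, move $\min\{b(a')/(2H),q\}$ from state 3 to state 0.

In both cases $U_t(a')\ge\frac34+\frac1{12}\min\{1,b(a')\}-O(\eta)$. Since $U_t(a')\le U_t(a)$, this proves (14).

*Step 2: the decoys take most visits.* Put $c_2=16c_1^2$, fix an integer $K>2c_2(c_2+4)$, and put $\zeta=1/(2\sqrt{Kc_2})$. We draw two conclusions from (14).

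(i) *While $k_t\le n$, no decoy is played with a count above $c_2H^2n$.* If a decoy $a$ with count at least $n$ is played, (14) gives $\beta\le c_1(2b(a)+\gamma)$. Since $c_1\gamma\le\beta/2$, we get $b(a)\ge\beta/(4c_1)$.

(ii) *If the probe is played with $n\le k_t\le Kn$, then every decoy has count at least $H^2k_t/c_2$.* Here $\gamma\le b(\text{probe})$, and the last term of $\eta$ is at most $\zeta\min\{1,b(a')\}$. Since $c_1\zeta\le\frac12$, (14) gives $\min\{1,b(a')\}\le4c_1b(\text{probe})<1$.

*Step 3: go is played only at forced steps while $n<k_t\le Kn$.* By (ii), every decoy then has count at least $H^2n/c_2$. So $t\ge H^2n/c_2$, and (E2) applies. By (E1), every decoy has $|\xi+\gamma|\le\zeta\sqrt{c_2}\,\beta=\gamma/2$. By Proposition 9(b), the probe has $-\Delta\le\xi\le-\Delta/5$.

Thus $(\frac12,h)$ has residual at most $2\gamma$ in the estimated problem. Proposition 2(b) gives $\mathrm{sp}(w)\le4M\gamma\le n^{-0.4}$. Replacing rows as in Step 1, and writing $e=\Delta/50$, we obtain from (13)

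$$\begin{aligned}&|x+qw_3|\le e,&&x\ge(1-\epsilon-q)w_1+\epsilon w_2+qw_3-e,\\&x+w_1\ge\min\{0,w_2\}-e,&&x+w_2\le-\Delta/5+e+\max\{w_2/2,\,qw_3\}.\end{aligned}$$

If $w_2\ge0$, the first three relations give $x\ge-e$ and $qw_3\le2e$. The fourth then gives $\Delta/5\le4e$, which is false. So $w_2<0$.

Since $\mathrm{sp}(w)$ is small, state 2 maximizes $\hat h_t$. The index of go is therefore at most $\frac5{16}+\frac14+w_2<\frac9{16}$. By (E1), the ball of wait contains its true row, so its index is at least $\frac9{16}$.

*Step 4: counting.* Consider the times before $T$ at which $k_t\le Kn$. Each play of go is followed by a play at state 2. By (i) and Step 3, go is played at most
$$(n+2)+(|A|-1)(c_2H^2n+1)+m_T\le(c_2+1)|A|H^2n$$
times. By (E3), state 2 is entered at most $(c_2+4)|A|H^2n$ times. Every play of a decoy leaves state 2, so this also bounds the total count of the decoys.

If the probe were played with $k_t=Kn$, then by (ii) that total would be at least $|A|H^2Kn/(2c_2)$. This contradicts the choice of $K$. So $k_t\le Kn$ throughout, and go is played $O(|A|H^2n)=O(\epsilon T)$ times. $\square$

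*Proof of Proposition 13.* At most $3+|S||A|m_T$ times are irregular because $t$ or the count is small. Now fix $t\ge3$ and a pair, and put $\Lambda=\log t+\kappa$. For $B\subseteq S$, let $Y_k(B)$ be the number of the first $k$ samples that fall in $B$, minus its mean.

Suppose that the true row is outside its ball when the count is $k\le t$. Then $\delta=\sqrt{2\Lambda/k}<2$, and $Y_k(B)>k\delta/2-|S|$ for some $B$. The grid $\{4e^{-j/\sqrt\Lambda}:j=0,1,\dots\}$ contains a point $\eta=2\delta(1-z)$ with $0\le z\le\Lambda^{-1/2}$. Only $O(\Lambda^{3/2})$ grid points can arise in this way. For this point,
$$\eta Y_k(B)-k\eta^2/8\ge\Lambda(1-z^2)-4|S|\ge\Lambda-1-4|S|.$$
By Hoeffding's lemma, $\exp(\eta Y_k(B)-k\eta^2/8)$ is a supermartingale in $k$. Ville's inequality and a union bound over $B$ and $\eta$ bound the probability by $O(\Lambda^{3/2}e^{5|S|-\kappa}/t)$. Sum over all pairs and all $t<T$. $\square$

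*Proof of Proposition 14.* If $D_{t+1}=D_t$, only one row of the estimated problem changes. The residual of $(\hat\lambda_t,\hat h_t)$ in the new problem is then at most $M/(N_t(s_t,a_t)+1)$. By Proposition 2(b), $v_t\le3M^2/(N_t(s_t,a_t)+1)$. Otherwise we use $v_t\le3M$.

The threshold $\log^2N_t(i)$ does not decrease once $i$ has been visited. So an action can pass it only when it is played with a count below $m_T$. Hence $D_t$ changes $O(|S||A|m_T)$ times, and
$$V=O(M^2|S||A|L^2)=O(|A|\tau^5L^4).$$

For $t<T-\ell$, Proposition 2(b) applied to the true MDP, together with (9), gives
$$\mathrm{sp}(\hat h_t-h^*)\le2\tau\|\rho_t\|_\infty\le2\tau\sum_{k=t}^{t+\ell-1}(My_k+v_k).$$
For the remaining times, $\mathrm{sp}(\hat h_t-h^*)\le2M$. Using $y_ty_k\le(y_t^2+y_k^2)/2$ and $y_t\le2$, we get
$$Z\le2\tau\ell\Big(M\sum_{t<T}y_t^2+2V\Big)+4M\ell .$$
Finally, $\sum_{t<T}y_t^2\le4I+2(L+\kappa)|S||A|(1+\log T)$, which gives the stated bound. $\square$

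## Footnotes

¹ The denominator is printed in [1] with $|A(i)|$ in place of $|S|$. The rows sum to one only with $|S|$, which is also the reading in [5]. We take the convention for an empty $D_t(i)$ from [5] as well.
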